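\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\Bias}{\mathrm{Bias}}

\title{Identification and minimax estimation of treatment effects in a short-panel factor model with nonparametric covariate effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Average Treatment Effect on the Treated in a linear factor model with a fixed number of periods. Fusejima and Ishihara (2025) identify this effect when time invariant covariates have exactly linear direct effects and a rank condition holds. We let the direct effects lie in an arbitrary vector space of functions and give a necessary and sufficient condition for identification. The condition involves only pre-treatment data, and it can hold when no function of the covariates is a valid instrument. For direct effects of H\"older smoothness $\alpha$, we construct an estimator that needs neither the number of factors nor a choice of instruments, and we prove a matching lower bound. With $n$ control units, $d$ covariates, and mean loadings of roughness index $\beta<\alpha$, where $\alpha+\beta>d/2$, the minimax rate for the average counterfactual outcome is $n^{-(\alpha-\beta)/\max\{2\alpha,\ \alpha+\beta+d/2\}}$.
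\end{abstract}

\section{Introduction}\label{s1}

Many policy evaluations rely on panels with many units and few periods. Difference in differences is valid in such panels when unobserved characteristics have constant effects over time. A linear factor model lets these effects vary, but a short panel does not reveal the loadings of any unit, so further information is needed. \citet{FI}, henceforth FI, find it in time invariant covariates. If the covariates affect the outcome linearly, every nonlinearity in the regression function must come from the loadings. Nonlinear transformations of the covariates are then instruments, and a rank condition identifies the Average Treatment Effect on the Treated (ATT). Linearity serves as the exclusion restriction. When it fails, the estimator is in general biased, even if the pre-treatment data satisfy the model exactly.

In this paper, we show that linearity is not needed. We allow the direct effects of the covariates to be unknown, period-specific elements of any vector space $\G$ of functions. Theorem \ref{t1} gives a necessary and sufficient condition for identification of the ATT, and it contains Theorem 1 of FI as a special case.

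The key condition is that any combination of pre-treatment outcomes whose regression function among the controls lies in $\G$ is balanced between the two groups. It can hold for very large spaces. For example, if the loadings satisfy the requirement of FI and have a continuously differentiable conditional mean, the direct effects may be arbitrary piecewise linear functions with unknown pieces. They may instead be arbitrary smooth functions if the mean loadings are less smooth, as happens when units sort across boundaries unknown to the researcher.

The idea is to look for a combination of pre-treatment outcomes that leaves a residual regression function in $\G$. This only requires the mean loadings to lie outside $\G$. An instrument requires them to lie at a positive $L^2$ distance from $\G$, which is impossible in the two examples above.

We then determine what this generality costs in estimation. For smooth direct effects, we compute moments like those of FI within small cells, multiply estimates from independent subsamples, and solve a ridge problem. Theorem \ref{t2} bounds the bias for any strength of relevance. Theorem \ref{t3} selects the cells and the number of factors from pre-treatment data with no loss in rate. Theorem \ref{t4} is a lower bound for all estimators. Together they give minimax rates without logarithmic gaps, both in the nonparametric model and in the linear model with weak relevance.

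This paper belongs to the literature on factor models in short panels. \citet{ALS} estimate the factors with instruments, and \citet{BB} turn such estimates into treatment effects. \citet{CK} use covariates with time invariant effects, and \citet{CT} use staggered adoption. \citet{IKM} and \citet{Ish} restrict the serial dependence of the errors. We need none of these. Identification from nonlinear functions of included regressors is studied in cross sections by \citet{Tsy} and \citet{GW}. Our condition is of the null-space type that \citet{ST} use for functionals of unidentified parameters.

Separating a rough signal from a smooth confounder is an established idea. It underlies regression discontinuity designs \citep{HTV} and work on spatial confounding \citep{Pac}. In the latter literature, \citet{DS} characterize when the slope between two Gaussian random fields is consistently estimable, and \citet{Hua} derives a minimax rate for a slope in terms of the finest resolved scale. In our problem the rough signal is latent and has unknown rank, and the noise in the regressors is arbitrarily correlated with the noise in the outcome.

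Section \ref{s2} describes the model. Sections \ref{s3} and \ref{s4} treat identification and estimation. Section \ref{s5} works through an example, and Section \ref{s6} concludes. All proofs are in the Appendix.

\section{Settings}\label{s2}

Units are observed in periods $s=-T_0,\ldots,T_1$. Those with $D_i=1$ are treated from period $0$ on, and those with $D_i=0$ are never treated. The observed outcome $Y_{is}$ equals the potential outcome $Y_{is}(1)$ if $D_i=1$ and $s\ge0$, and equals $Y_{is}(0)$ otherwise. We also observe covariates $Z_i\in\mathcal Z\subset\R^d$. Throughout, we fix a period $t\ge0$ and a vector space $\G$ of measurable functions on $\mathcal Z$.

\begin{assumption}\label{a1}
For every $s$,
\[
Y_{is}(0)=g_s(Z_i)+F_s'\lambda_i+\epsilon_{is},
\]
where $g_s\in\G$, the factors $F_s\in\R^r$ are non-random, and the loadings $\lambda_i\in\R^r$ are unobserved. The vector $F_t$ lies in the column space of $\bm F\equiv(F_{-1},\ldots,F_{-T_0})$.
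\end{assumption}

\noindent FI take $\G$ to be the linear functions, and their rank condition implies that $\bm F$ has full row rank. Our condition on $F_t$ is weaker. It says that no new factor appears in period $t$. Some such condition is unavoidable, since a factor that is active only in period $t$ and has loading $D_i$ can mimic any treatment effect. The number $r$ is unknown.

\begin{assumption}\label{a2}
$E[\epsilon_{is}|D_i,Z_i]=0$ for every $s$, and $Z_i$ has support $\mathcal Z$ in both groups.
\end{assumption}

\noindent The errors may be heteroskedastic, serially correlated, and correlated with $\lambda_i$.

Let $\bm Y_{i,pre}\equiv(Y_{i,-1},\ldots,Y_{i,-T_0})'$ and $\bm Y_i\equiv(\bm Y_{i,pre}',Y_{it}(0))'$. Stack $g\equiv(g_{pre}',g_t)'$ in the same way, and put $\bar{\bm F}\equiv(\bm F,F_t)$. For $D\in\{0,1\}$, define $h_D(z)\equiv E[\lambda_i|D_i=D,Z_i=z]$ and $m_D(z)\equiv E[\bm Y_i|D_i=D,Z_i=z]$, which we assume exist. Then
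\begin{equation}\label{mean}
m_D=(m_{D,pre}',m_{Dt})'=g+\bar{\bm F}'h_D .
\end{equation}
For identification we follow FI in regarding the regression functions of observed outcomes, here $m_0$ and $m_{1,pre}$, as known at every point of $\mathcal Z$.

Given a probability measure $\nu$ on $\mathcal Z$ under which $g$, $h_0$, and $h_1$ are integrable, our target is the counterfactual mean
\[
\mu\equiv\int E[Y_{it}(0)|D_i=1,Z_i=z]\,d\nu(z).
\]
Subtracting $\mu$ from the corresponding observed mean gives the conditional ATT when $\nu$ is a point mass. It gives the overall ATT when $\nu$ is the covariate distribution of the treated.

\section{Identification}\label{s3}

\subsection{Intuition for identification without instruments}

Suppose that $r=T_0=1$ and $F_{-1}=1$. By \eqref{mean}, $m_{1t}-m_{0t}=F_t(m_{1,-1}-m_{0,-1})$, so it is enough to learn $F_t$. FI recover it as
\[
\frac{E[\omega(Z_i)Y_{it}|D_i=0]}{E[\omega(Z_i)Y_{i,-1}|D_i=0]},
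\]
where the weight function $\omega$ has been made orthogonal to $\G$. If $\G$ is dense in $L^2$, the only such function is zero. However,
\[
m_{0t}-\theta m_{0,-1}=(g_t-\theta g_{-1})+(F_t-\theta)h_0 .
\]
As soon as $h_0\notin\G$, the left side belongs to $\G$ only at $\theta=F_t$. Thus $F_t$ is identified however well $h_0$ can be approximated from $\G$. The quality of approximation matters only for the rate of estimation.

\subsection{Main identification results}

Define the pre-treatment gap $x\equiv\int(m_{1,pre}-m_{0,pre})\,d\nu$ and the sets
\[
\mathcal N\equiv\{u\in\R^{T_0}:u'm_{0,pre}\in\G\},\qquad
\Theta\equiv\{\theta\in\R^{T_0}:m_{0t}-\theta'm_{0,pre}\in\G\}.
\]
All three are observable, and $x$ and $\mathcal N$ involve only pre-treatment periods.

\begin{assumption}\label{a3}
$u'x=0$ for every $u\in\mathcal N$.
\end{assumption}

\noindent By \eqref{mean}, $u\in\mathcal N$ if and only if $(\bm Fu)'h_0\in\G$, and $u'x=(\bm Fu)'\int(h_1-h_0)d\nu$. Hence Assumption \ref{a3} holds for every $\nu$ if
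\begin{equation}\label{suff}
v'h_0\notin\G\quad\text{for every nonzero }v\in\R^r .
\end{equation}

The rank condition of FI says that $\bm\Omega=\bm H\bm F$ has rank $r$. Here $\bm H$ is the matrix of cross moments, among the controls, between chosen weight functions and the residual from projecting $\lambda_i$ linearly on $Z_i$. If $v'h_0$ is linear, then $\bm Hv=0$. Their condition therefore implies \eqref{suff} for linear $\G$.

Write $F_t^*\equiv\bm F^+F_t$, where $\bm F^+$ is the Moore--Penrose inverse. Our main identification result is the following.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold. Then $F_t^*\in\Theta$, and $\mu$ is identified if and only if Assumption \ref{a3} holds. In that case,
\begin{equation}\label{id}
\mu=\int m_{0t}\,d\nu+\theta'x\qquad\text{for every }\theta\in\Theta .
\end{equation}
Otherwise the identified set is $\R$, even if $r$ and $\bm F$ are known.
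\end{theorem}

To see the gain, call a function \emph{piecewise affine} if there is a finite list of affine functions such that it agrees with one of them at each point. The list and the pieces are unrestricted, and continuity is not required. These functions form a vector space that contains all regression trees and all ReLU networks.

\begin{corollary}\label{c1}
Let $\mathcal Z$ be convex with nonempty interior, and let Assumptions \ref{a1} and \ref{a2} hold with $\G$ the measurable piecewise affine functions. If $h_0$ is continuously differentiable and $v'h_0$ is not affine for any $v\ne0$, then $\mu$ is identified for every $\nu$.
\end{corollary}

\noindent When the model has an intercept, FI already require that no such $v'h_0$ be affine. Adding differentiability of $h_0$ therefore extends their conclusion from a $(d+1)$-dimensional space of direct effects to a dense one.

\section{Estimation}\label{s4}

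We now take the direct effects to be smooth. For $\alpha>0$, let $\ell$ be the largest integer below $\alpha$. Let $[f]_\alpha$ be the smallest constant with which all partial derivatives of $f$ of order $\ell$ are H\"older continuous with exponent $\alpha-\ell$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

There are $n$ i.i.d.\ control units $i=1,\ldots,n$. As in FI, there is one independent treated unit $i=0$, and we let $Z_0$ have distribution $\nu$. Remark \ref{r1} covers many treated units.

\begin{assumption}\label{a4}
For some $B\ge1$ and $L\in[0,1]$:
\begin{enumerate}
\item[(i)] $\mathcal Z=[0,1]^d$, and the density of $Z_i$ among the controls lies in $[1/B,B]$;
\item[(ii)] $[g_s]_\alpha\le BL$ for every $s$;
\item[(iii)] $\bm F\bm F'=\bm I_r$ with $r\ge1$, and $|F_t|$, $|h_0|$, $|h_1|$, and $\mathrm{Var}(Y_{is}|D_i,Z_i)$ are at most $B$;
\item[(iv)] either (P) $\nu$ is a point mass, or (A) $\nu$ has a density bounded by $B$.
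\end{enumerate}
\end{assumption}

\noindent The linear model with an intercept is the case $\alpha=2$, $L=0$. The condition $\bm F\bm F'=\bm I_r$ is a normalization: replace the rows of $\bm F$ by an orthonormal basis of their span and transform the loadings accordingly. Our estimators use $\alpha$ and $L$, but not $B$, $r$, or the density.

We first measure relevance. Partition $[0,1]^d$ into the set $\mathcal Q_j$ of $2^{jd}$ cubes of side $2^{-j}$, called the cells of level $j$. Let $\Pi_j$ be the $L^2$ projection, under the control distribution, onto the functions that are polynomials of degree at most $\ell$ on each such cell. A \emph{band} is a pair of levels $I=(j,k)$ with $0\le j<k$. Let $\sigma_I^2$ be the smallest eigenvalue of
\[
\bm H_I\equiv E\big[(\Pi_kh_0-\Pi_jh_0)(Z_i)\,(\Pi_kh_0-\Pi_jh_0)(Z_i)'\,\big|\,D_i=0\big].
\]
Thus $\sigma_I$ measures how much the mean loadings vary between the two resolutions. Define
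\[
a_I\equiv L2^{-j\alpha}+n^{-1/2},\qquad
\delta_I\equiv a_I^2+\frac{2^{kd/2}}{n},
\]
and
\begin{equation}\label{rho}
\rho_I(\sigma)\equiv\frac{L2^{-j\alpha}}{\sigma}+\frac1{\sigma\sqrt n}+\frac{2^{kd/2}}{n\sigma^2},\qquad\rho_I(0)\equiv\infty .
\end{equation}
The three terms reflect the direct effects left within cells, ordinary sampling error, and the number of moments. A level $j$ is \emph{admissible} if $2^{jd}\le n/\log^2n$. Let $\mathcal I_n$ be the set of bands with $j$ admissible and $2^{kd}\le n^2$.

Split the controls into four folds of size $\lfloor n/4\rfloor$, and fix $I=(j,k)\in\mathcal I_n$. For $Q\in\mathcal Q_j$, let the $q$-vector $p_Q$ be a basis of the polynomials of degree at most $\ell$ that is orthonormal for the uniform distribution on $Q$. Let the vector $\omega_Q$ complete it to an orthonormal basis of the level-$k$ piecewise polynomials on $Q$. Within a fold, let $n_Q$ be the number of units in $Q$ and $\hat{\bm G}_Q$ their average of $p_Qp_Q'$. Let $\hat\xi_i$ be their residuals from regressing $\bm Y_i$ on $p_Q(Z_i)$. Set
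\begin{equation}\label{Om}
\hat{\bm\Omega}_Q\equiv\frac{n_Q^{q}\det\hat{\bm G}_Q}{(n_Q-1)\cdots(n_Q-q)}\cdot\frac1{n_Q}\sum_{i:Z_i\in Q}\omega_Q(Z_i)\hat\xi_i',
\end{equation}
with $\hat{\bm\Omega}_Q=0$ if $n_Q\le q$. The second factor is the sample moment of FI computed in one cell. The first factor makes the product exactly unbiased for a positive multiple of the population moment. It is related to the determinantal averaging of \citet{DM}.

Stack the matrices $2^{-jd/2}\hat{\bm\Omega}_Q$ from fold $f$ vertically into $\bm X_f$, and put
\[
\hat{\bm M}_I\equiv\tfrac12(\bm X_1'\bm X_2+\bm X_2'\bm X_1).
\]
Using two folds removes the error covariances, as in split-sample instrumental variables \citep{AK}. Let $\hat{\bm A}_I$ be the upper left $T_0\times T_0$ block of $\hat{\bm M}_I$, and let $\hat b_I$ be the first $T_0$ entries of its last column. The first step is
\[
\hat F_t^*\equiv\big([\hat{\bm A}_I]_++\delta_I\bm I_{T_0}\big)^{-1}\hat b_I,
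\]
where $[\cdot]_+$ replaces negative eigenvalues by zero. FI and \citet{IKM} also use ridge penalties to handle an unknown rank.

In the second step, let $\hat m$ be the cellwise least squares polynomial fit of $\bm Y_i$ in fold 1, with degree $\ell$ and level $l$. In case (A), $l$ is the largest admissible level, and we put $\psi_n\equiv0$. In case (P), $l$ is the largest integer with $2^l\le\max\{1,(L^2n)^{1/(2\alpha+d)}\}$, and we put $\psi_n\equiv L^{d/(2\alpha+d)}n^{-\alpha/(2\alpha+d)}$. The estimator is
\begin{equation}\label{est}
\hat Y_{0t}(0)\equiv\hat m_t(Z_0)+(\hat F_t^*)'\{\bm Y_{0,pre}-\hat m_{pre}(Z_0)\}.
\end{equation}

The shocks of a single treated unit do not average out, so we study the systematic error
\[
\Bias(\hat Y)\equiv E[\hat Y_{0t}(0)\,|\,\text{control sample}]-\mu .
\]
Our $O_p$ statements are uniform: the constants and sample size thresholds depend only on $(\alpha,d,T_0,B)$ and the probability level. In particular, $L$, the band, and the distribution may change with $n$.

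\begin{theorem}\label{t2}
Under Assumptions \ref{a1}, \ref{a2}, and \ref{a4}, for every $I\in\mathcal I_n$,
\[
\Bias(\hat Y)=O_p\big(\min\{1,\rho_I(\sigma_I)\}+\psi_n\big).
\]
\end{theorem}

The best band is unknown, but it can be chosen from pre-treatment data. Let $\tilde{\bm A}_I$ be the analogue of $\hat{\bm A}_I$ from folds 3 and 4. Let $r_I$ count its eigenvalues above $\delta_I\log^3n$, and put $\hat r\equiv\max_{I\in\mathcal I_n}r_I$. Among the bands with $r_I=\hat r$, let $\hat I$ minimize $\rho_I(\tilde\sigma_I)$, where $\tilde\sigma_I^2$ is the $\hat r$th largest eigenvalue of $\tilde{\bm A}_I$. Compute $\hat F_t^*$ at $\hat I$, and let $\tilde F_t^*$ be its projection on the $\hat r$ leading eigenvectors of $\hat{\bm A}_{\hat I}$. If $\hat r=0$, set $\tilde F_t^*=0$. Define $\tilde Y_{0t}(0)$ by \eqref{est} with $\tilde F_t^*$ in place of $\hat F_t^*$.

\begin{theorem}\label{t3}
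Let Assumptions \ref{a1}, \ref{a2}, and \ref{a4} hold, and suppose that
\[
\rho_n^*\equiv\min_{I\in\mathcal I_n}\rho_I(\sigma_I)\le(\log n)^{-4}.
\]
Then $P(\hat r=r)\to1$, $|\tilde F_t^*-F_t^*|=O_p(\rho_n^*)$, and $\Bias(\tilde Y)=O_p(\rho_n^*+\psi_n)$. In case (P), moreover,
\[
\tilde Y_{0t}(0)=Y_{0t}(0)-\epsilon_{0t}+(F_t^*)'\bm\epsilon_{0,pre}+O_p(\rho_n^*+\psi_n),
\]
where $\bm\epsilon_{0,pre}\equiv(\epsilon_{0,-1},\ldots,\epsilon_{0,-T_0})'$.
\end{theorem}

\noindent The last display extends the expansion in Theorems 2 and 3 of FI to nonparametric direct effects.

We next show that every term in these bounds is needed. For an array $\tau=(\tau_I)$ of nonnegative numbers indexed by all bands, let $\mathcal P(\tau)$ be the set of models that satisfy Assumptions \ref{a1}, \ref{a2}, and \ref{a4}, with $\G=\{f:[f]_\alpha<\infty\}$, and have $\sigma_I\ge\tau_I$ for every $I$.

\begin{theorem}\label{t4}
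There are $c_0,c>0$, depending only on $(\alpha,d)$, with the following property. If $\sum_{I=(j,k)}k\tau_I\le c_0$, then for every $n$, $L$, and $\nu$,
\[
\inf_{\hat\mu}\sup_{P\in\mathcal P(\tau)}P\left(|\hat\mu-\mu|\ge c\left\{\frac1{1+\sum_I1/\rho_I(\tau_I)}+\psi_n\right\}\right)\ge\frac13 .
\]
The infimum is over all, possibly randomized, functions of the control sample and of the distribution of the observed variables in the treated group. The bound holds even if it is known that $r=1$ and that the control covariates are uniform.
\end{theorem}

\noindent The theorem applies to the bias of any predictor, by taking $\hat\mu$ to be its conditional mean given the controls. It also applies to estimators that use any number of treated units. We call a rate \emph{minimax} over a class if it is a lower bound in this sense and some predictor has bias of that order uniformly over the class.

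\begin{corollary}\label{c2}
Let Assumptions \ref{a1}, \ref{a2}, and \ref{a4} hold.
\begin{enumerate}
\item[(a)] \emph{Rough loadings.} Let $L=1$. Fix $\beta>0$, an integer $J\ge1$, and a sufficiently small $\tau_0>0$. Consider the class with $\sigma_{(j,j+J)}\ge\tau_02^{-j\beta}$ for all $j\ge0$. If $\beta<\alpha$ and $\alpha+\beta>d/2$, the minimax rate is $n^{-\gamma_A}$ in case (A) and $n^{-\gamma_P}$ in case (P), where
\[
\gamma_A=\frac{\alpha-\beta}{\max\{2\alpha,\ \alpha+\beta+d/2\}},\qquad
\gamma_P=\min\Big\{\gamma_A,\ \frac{\alpha}{2\alpha+d}\Big\}.
\]
It is attained by $\tilde Y$, which does not use $\beta$, $J$, $\tau_0$, or $r$. If $\beta>\alpha$, no estimator is uniformly consistent.
\item[(b)] \emph{Weak relevance.} Let $I=(j,k)\in\mathcal I_n$ and $0<\tau_0\le c_0/k$. Over the class with $\sigma_I\ge\tau_0$, the minimax rate is $\min\{1,\rho_I(\tau_0)\}+\psi_n$. It is attained by $\hat Y$.
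\item[(c)] \emph{Linear direct effects.} Let $\G$ be the affine functions, $\alpha=2$, and $L=0$. Fix a model in which either the rank condition of FI holds for some weight functions, or $h_0$ is continuous and Assumption \ref{a3} holds. Then $\Bias(\tilde Y)=O_p(n^{-1/2})$, with constants that depend on the model.
\end{enumerate}
\end{corollary}

\begin{remark}\label{r1}
Suppose that there are $n_1$ i.i.d.\ treated units with covariate distribution $\nu$, in a fixed model with finite second moments. Given the controls, the terms $Y_{it}-\tilde Y_{it}(0)$ are i.i.d.\ with mean $\mathrm{ATT}-\Bias(\tilde Y)$ and variance $O_p(1)$. Under the conditions of Theorem \ref{t3}, their average estimates the ATT with error $O_p(\rho_n^*+\psi_n+n_1^{-1/2})$.
\end{remark}

\begin{remark}
The condition in part (a) is a self-similarity condition of the kind used by \citet{GN}. By Pythagoras' theorem, it holds for some $J$ and $\tau_0$ if the $L^2$ norm of $v'(h_0-\Pi_jh_0)$ is of exact order $2^{-j\beta}$, uniformly over unit vectors $v$. In part (b) with $L=0$, uniform consistency is possible exactly when $n\tau_0^2/2^{kd/2}\to\infty$. This is the analogue of the many weak instruments condition of \citet{CS}.
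\end{remark}

\section{An analytical example}\label{s5}

Let $d=r=T_0=1$ and $F_{-1}=1$, and let the covariate distribution in both groups and $\nu$ be uniform on $[0,1]$. Suppose that
\[
h_0(z)=1\{z>1/3\},\qquad h_1=h_0+1,\qquad g_{-1}=0,\qquad g_t(z)=\kappa z^2 .
\]
The pre-treatment data satisfy the linear model exactly. Apply the estimator of FI with an intercept and the weight function $z^2$. The residual of this weight is $\omega(z)=z^2-z+1/6$, and
\[
\int_0^1\omega h_0=-\frac1{81},\qquad\int_0^1\omega g_t=\frac{\kappa}{180}.
\]
Their rank condition holds, but their first step converges to $F_t-9\kappa/20$. Since $x=1$, the bias converges to $-9\kappa/20$. Another fixed weight does not solve the problem, because no nonzero function is orthogonal to every polynomial $g_t$.

Now take any $\alpha\ge2$. At each level, the point $1/3$ lies one third or two thirds of the way through its cell. Rescaling and reflection give $\sigma_{(j,j+1)}=2^{-j/2}\sigma_{(0,1)}$. Also $\sigma_{(0,1)}>0$, because $\Pi_1h_0$ equals $1$ on the right half of the interval but not on the left half. Hence $\beta=1/2$. The same argument gives $\beta=3/2$ for the kink $h_0(z)=|z-1/3|$. Theorem \ref{t3} yields $\Bias(\tilde Y)=O_p(n^{-\gamma_A})$ for all direct effects of smoothness $\alpha$, with the following exponents.
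\begin{center}
\begin{tabular}{c|ccc}\hline\hline
&$\alpha=2$&$\alpha=4$&$\alpha=8$\\\hline
jump&$3/8$&$7/16$&$15/32$\\
kink&$1/8$&$5/16$&$13/32$\\\hline\hline
\end{tabular}
\end{center}
The estimator uses neither the location nor the type of the irregularity. The exponents approach $1/2$ as the direct effects become smoother.

\section{Conclusion}\label{s6}

Time invariant covariates can identify the ATT in a short factor panel without a parametric form for their direct effects. We have given the exact condition for this and, for smooth direct effects, the minimax rate and an estimator that attains it.

The identification theorem contains that of FI. The estimation results, in contrast, require continuous covariates with a density bounded above and below, and a known smoothness index. We do not determine the minimax rate in Corollary \ref{c2}(a) when $\alpha+\beta\le d/2$ or $\beta=\alpha$, although the lower bound remains valid there. The logarithmic thresholds were chosen for the proofs and have not been calibrated for small samples.

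\begin{thebibliography}{99}
\bibitem[Ahn et al.(2013)]{ALS} Ahn, S.~C., Y.~H. Lee, and P.~Schmidt (2013). Panel data models with multiple time-varying individual effects. \emph{Journal of Econometrics} 174, 1--14.
\bibitem[Angrist and Krueger(1995)]{AK} Angrist, J.~D. and A.~B. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{Journal of Business \& Economic Statistics} 13, 225--235.
\bibitem[Brown and Butts(2023)]{BB} Brown, N. and K.~Butts (2023). Dynamic treatment effect estimation with interactive fixed effects and short panels. Working Paper 23-05, University of Colorado Boulder.
\bibitem[Callaway and Karami(2023)]{CK} Callaway, B. and S.~Karami (2023). Treatment effects in interactive fixed effects models with a small number of time periods. \emph{Journal of Econometrics} 233, 184--208.
\bibitem[Callaway and Tsyawo(2023)]{CT} Callaway, B. and E.~S. Tsyawo (2023). Treatment effects in staggered adoption designs with non-parallel trends. Working paper.
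\bibitem[Chao and Swanson(2005)]{CS} Chao, J.~C. and N.~R. Swanson (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73, 1673--1692.
\bibitem[Datta and Stein(2025)]{DS} Datta, A. and M.~L. Stein (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.
\bibitem[Derezi\'nski and Mahoney(2019)]{DM} Derezi\'nski, M. and M.~W. Mahoney (2019). Distributed estimation of the inverse Hessian by determinantal averaging. \emph{Advances in Neural Information Processing Systems} 32.
\bibitem[Fusejima and Ishihara(2025)]{FI} Fusejima, K. and T.~Ishihara (2025). Identification and estimation of treatment effects in a linear factor model with fixed number of time periods. arXiv:2503.21763.
\bibitem[Gao and Wang(2023)]{GW} Gao, W.~Y. and R.~Wang (2023). IV regressions without exclusion restrictions. arXiv:2304.00626.
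\bibitem[Gin\'e and Nickl(2010)]{GN} Gin\'e, E. and R.~Nickl (2010). Confidence bands in density estimation. \emph{Annals of Statistics} 38, 1122--1170.
\bibitem[Hahn et al.(2001)]{HTV} Hahn, J., P.~Todd, and W.~van der Klaauw (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica} 69, 201--209.
\bibitem[Hoeffding(1948)]{Hoe} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.
\bibitem[Huang(2026)]{Hua} Huang, X. (2026). The spatial confounding endgame: Resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.
\bibitem[Imbens et al.(2021)]{IKM} Imbens, G., N.~Kallus, and X.~Mao (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions: From two-way fixed effects to factor models. arXiv:2108.03849.
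\bibitem[Ishimaru(2026)]{Ish} Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.
\bibitem[Paciorek(2010)]{Pac} Paciorek, C.~J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. \emph{Statistical Science} 25, 107--125.
\bibitem[Robins et al.(2009)]{Rob} Robins, J., E.~Tchetgen Tchetgen, L.~Li, and A.~van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.
\bibitem[Severini and Tripathi(2006)]{ST} Severini, T.~A. and G.~Tripathi (2006). Some identification issues in nonparametric linear models with endogenous regressors. \emph{Econometric Theory} 22, 258--278.
\bibitem[Tsyawo(2021)]{Tsy} Tsyawo, E.~S. (2021). Feasible IV regression without excluded instruments. arXiv:2103.09621.
\bibitem[Wang et al.(2008)]{WBCL} Wang, L., L.~D. Brown, T.~T. Cai, and M.~Levine (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Annals of Statistics} 36, 646--664.
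\end{thebibliography}

\appendix

\section{Proofs of the main results}

The proofs of Theorems \ref{t2} and \ref{t3} rely on Lemma \ref{l1} in Appendix \ref{sB} and Lemma \ref{l2} in Appendix \ref{sC}. The letter $C$ denotes constants that depend only on $(\alpha,d,T_0,B)$, and $\asymp$ denotes two-sided bounds with such constants. For $\theta\in\R^{T_0}$, write $\bar\theta\equiv(-\theta',1)'$.

\begin{proof}[Proof of Theorem \ref{t1}]
Assumption \ref{a1} gives $\bm FF_t^*=F_t$. By \eqref{mean},
\[
m_{Dt}-(F_t^*)'m_{D,pre}=g_t-(F_t^*)'g_{pre}\in\G\qquad\text{for }D=0,1 .
\]
The case $D=0$ shows that $F_t^*\in\Theta$, so $\Theta=F_t^*+\mathcal N$. Subtracting the two cases and integrating gives \eqref{id} for $\theta=F_t^*$. Under Assumption \ref{a3}, $\theta'x$ is constant on $\Theta$. Then \eqref{id} expresses $\mu$ through observables, in every model that satisfies Assumptions \ref{a1} and \ref{a2}.

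For the converse, take any $u\in\mathcal N$, so that $u'\bm F'h_0\in\G$. Replace $F_t$, $g_t$, and $\epsilon_{it}$ by
\[
F_t+\bm Fu,\qquad g_t-u'\bm F'h_0,\qquad\epsilon_{it}-(1-D_i)u'\bm F'\{\lambda_i-h_0(Z_i)\},
\]
and keep $\lambda_i$, the treated potential outcomes, and all other periods unchanged. Assumptions \ref{a1} and \ref{a2} still hold with the same $r$ and $\bm F$. The outcome $Y_{it}(0)$ changes by $D_iu'\bm F'\{\lambda_i-h_0(Z_i)\}$. Hence no observed variable changes, while $\mu$ changes by $u'x$. If Assumption \ref{a3} fails, $u'x$ takes every real value as $u$ ranges over the subspace $\mathcal N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Suppose that $v'h_0\in\G$. The sets on which $v'h_0$ agrees with each of finitely many affine functions are closed and cover $\mathcal Z$. The union of their interiors is therefore dense in the interior of $\mathcal Z$. The gradient of $v'h_0$ takes finitely many values on that union, and by continuity on the whole interior. The interior is connected, so the gradient is constant. Thus $v'h_0$ is affine and $v=0$. This proves \eqref{suff}, and Theorem \ref{t1} applies.
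\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Consider \eqref{est} with any coefficient $\theta$ computed from the controls. Its error is $\bar\theta'\{\hat m(Z_0)-\bm Y_0\}$, and $\bar{\bm F}\bar\theta=-\bm F(\theta-F_t^*)$. By \eqref{mean} and Lemma \ref{l1}(c), its bias is
\begin{equation}\label{bias}
\bar\theta'\int(\hat m-m_1)\,d\nu=\bar\theta'\hat e-\{\bm F(\theta-F_t^*)\}'\Big(\hat\eta-\int h_1d\nu\Big),
\end{equation}
where $|\hat\eta|=O_p(1)$ and $|\hat e|=O_p(\min_{I\in\mathcal I_n}a_I+\psi_n)$.

By Lemma \ref{l1}(b), Lemma \ref{l2} applies to $\hat{\bm M}_I$ with $\theta=F_t^*$, $a=a_I$, $\delta=\delta_I$, $\sigma\asymp\sigma_I$, and $\zeta=O_p(1)$. The definitions give
\begin{equation}\label{cmp}
\frac{a_I}{\sigma_I}+\frac{\delta_I}{\sigma_I^2}\le\rho_I(\sigma_I)+\rho_I(\sigma_I)^2 .
\end{equation}
Hence Lemma \ref{l2}(b) yields $|\hat F_t^*|=O_p(1)$ and $|\bm F(\hat F_t^*-F_t^*)|=O_p(\min\{1,\rho_I(\sigma_I)\})$. Finally, $a_I\le C\min\{1,\rho_I(\sigma_I)\}$, because $a_I\le2$ and $\sigma_I\le B$. Substituting in \eqref{bias} completes the proof.
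\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We first study the selection step. Put $\kappa_n\equiv\log^3n$. With $\bm\Gamma_I$ from Lemma \ref{l1}(b), let $\bm A_I\equiv\bm F'\bm\Gamma_I'\bm\Gamma_I\bm F$. Write $e_i(\cdot)$ for the $i$th largest eigenvalue. Then $e_r(\bm A_I)\asymp\sigma_I^2$, and $e_i(\bm A_I)=0$ for $i>r$.

The set $\mathcal I_n$ has at most $C\log^2n$ elements. Apply Lemma \ref{l1}(b) to folds 3 and 4 and take a union bound. With probability at least $1-C/\log n$, we have $6\zeta_I^2\le\kappa_n$ for all $I\in\mathcal I_n$. On this event, Lemma \ref{l2}(a) gives, for all $I$ and $i$,
\begin{equation}\label{eig}
\tfrac12e_i(\bm A_I)-\tfrac12\kappa_n\delta_I\le e_i(\tilde{\bm A}_I)\le\tfrac32e_i(\bm A_I)+\tfrac12\kappa_n\delta_I .
\end{equation}
So $e_i(\tilde{\bm A}_I)>\kappa_n\delta_I$ implies $e_i(\bm A_I)\ge e_i(\tilde{\bm A}_I)/3>0$. In particular, $\hat r\le r$.

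Let $I^*$ attain $\rho_n^*$. By \eqref{cmp}, $\delta_{I^*}/\sigma_{I^*}^2\le2(\log n)^{-4}$, so $e_r(\bm A_{I^*})>4\kappa_n\delta_{I^*}$ for large $n$. Then \eqref{eig} gives $e_r(\tilde{\bm A}_{I^*})\ge\frac38e_r(\bm A_{I^*})>\kappa_n\delta_{I^*}$. Hence $\hat r=r_{I^*}=r$. The two eigenvalue comparisons and the choice of $\hat I$ imply
\[
\rho_{\hat I}(\sigma_{\hat I})\le C\rho_{\hat I}(\tilde\sigma_{\hat I})\le C\rho_{I^*}(\tilde\sigma_{I^*})\le C\rho_n^* .
\]

Next, condition on folds 3 and 4, which fixes $\hat I$. As in the proof of Theorem \ref{t2}, $|\hat F_t^*|=O_p(1)$ and $|\bm F(\hat F_t^*-F_t^*)|=O_p(\rho_n^*)$. By \eqref{cmp}, $\delta_{\hat I}/\sigma_{\hat I}^2\to0$, so Lemma \ref{l2}(c) applies with probability tending to one. The projection that defines $\tilde F_t^*$ is therefore $\bm F'\bm F+O_p(\rho_n^*)$. Since $\bm F'\bm FF_t^*=F_t^*$, we obtain $|\tilde F_t^*-F_t^*|=O_p(\rho_n^*)$. The bias bound follows from \eqref{bias} and $a_{I^*}\le B\rho_n^*$.

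In case (P), \eqref{mean} and $\bm FF_t^*=F_t$ give
\begin{align*}
\tilde Y_{0t}(0)-Y_{0t}(0)={}&\Bias(\tilde Y)-\epsilon_{0t}+(F_t^*)'\bm\epsilon_{0,pre}\\
&+(\tilde F_t^*-F_t^*)'\{\bm Y_{0,pre}-m_{1,pre}(Z_0)\}.
\end{align*}
The last term is $O_p(\rho_n^*)$ by the variance bound in Assumption \ref{a4}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Constants in this proof depend only on $(\alpha,d)$. We split the mean loading into three parts. One is absorbed by the direct effect, one is too small to detect, and one is hidden in the error covariance. The last device adapts the mixture arguments of \citet{WBCL} and \citet{Rob}.

\emph{Step 1: a random mean loading.} Let the covariates be uniform, and put $\Delta_l\equiv\Pi_{l+1}-\Pi_l$. Smooth functions with compact support in $(0,1)^d$ are dense in $L^2$, so one of them, $\phi$, has $\|\Delta_0\phi\|_{L^2}=1$. For a cell $Q$, let $\phi_Q$ be $\phi$ composed with the map that translates and dilates $Q$ onto the unit cube. The functions $\Delta_l\phi_Q$, $Q\in\mathcal Q_l$, have disjoint supports and squared norm $2^{-ld}$.

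Discard the bands with $\tau_I=0$, and write $\rho_I\equiv\rho_I(\tau_I)$. Give $I=(j,k)$ type 1, 2, or 3 according to which term of \eqref{rho} is largest at $\sigma=\tau_I$, breaking ties arbitrarily. Put $l(I)=j$ for types 1 and 2, and $l(I)=k-1$ for type 3. Define
\[
h^{(b)}\equiv100\sum_{I\text{ of type }b}\tau_I\sum_{Q\in\mathcal Q_{l(I)}}\chi_{I,Q}\,\phi_Q,\qquad h\equiv h^{(1)}+h^{(2)}+h^{(3)} .
\]
The coefficients $\chi_{I,Q}$ are independent. They are uniform on $[-1,1]$ for types 1 and 2 and standard normal for type 3. We have $E\max_Q|\chi_{I,Q}|\le Ck$, so the series converge uniformly almost surely. For small $c_0$, Markov's inequality gives $\sum_b\|h^{(b)}\|_\infty\le1/2$ with probability at least $0.98$.

For each level $l$ in use, take a band $I$ with the largest $\tau_I$ among those with $l(I)=l$, and put $K=2^{ld}$. Given all other coefficients, the event $\|\Delta_lh\|_{L^2}<\tau_I$ confines $(\chi_{I,Q})_Q$ to a ball of radius $\sqrt K/100$ in $\R^K$. This ball has volume at most $(\sqrt{2\pi e}/100)^K$, and the density is at most $2^{-K}$. The event thus has probability at most $0.021^K$, and the sum over levels is below $0.03$. Since $\|(\Pi_k-\Pi_j)h\|_{L^2}\ge\|\Delta_{l(I)}h\|_{L^2}$, the event
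\[
\mathcal E\equiv\Big\{\sum_b\|h^{(b)}\|_\infty\le\tfrac12,\ \ \|(\Pi_k-\Pi_j)h\|_{L^2}\ge\tau_I\text{ for all }I=(j,k)\Big\}
\]
has probability at least $0.95$.

\emph{Step 2: sizes of the three parts.} Let $\vartheta\equiv c_1/(1+\sum_I1/\rho_I)$, where $c_1\le1$ is a small constant. Let $\mathcal K$ be the covariance kernel of $h^{(3)}$. For coefficients bounded by one, derivatives of order $i\le\ell+1$ of $\sum_{Q\in\mathcal Q_l}\chi_Q\phi_Q$ are bounded by $C2^{li}$, so its seminorm is at most $C2^{l\alpha}$. Also, $\sum_{Q\in\mathcal Q_l}\phi_Q(z)\phi_Q(z')$ has norm $C2^{-ld/2}$ in $L^2([0,1]^{2d})$. For types 1, 2, and 3, respectively,
\[
\tau_I2^{j\alpha}\le\frac{3L}{\rho_I},\qquad\tau_I\le\frac3{\sqrt n\,\rho_I},\qquad\tau_I^22^{-kd/2}\le\frac3{n\rho_I}.
\]
The triangle inequality now gives
\begin{equation}\label{three}
\vartheta[h^{(1)}]_\alpha\le Cc_1L,\qquad\vartheta\|h^{(2)}\|_\infty\le\frac{Cc_1}{\sqrt n},\qquad\vartheta\|\mathcal K\|_{L^2}\le\frac{Cc_1}n .
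\end{equation}
For small $c_0$, we also have $\mathcal K(z,z)\le Cc_0^2\le1/2$.

\emph{Step 3: two families of models.} Take $r=1$, $F_{-1}=1$, $g_{-1}=0$, and
\[
F_t=\pm\vartheta,\qquad g_t=\mp\vartheta h^{(1)} .
\]
Outcomes in periods other than $-1$ and $t$ are zero. Controls have $\lambda_i=h(Z_i)$. Given $Z_i$, their errors $(\epsilon_{i,-1},\epsilon_{it})$ are centered normal with unit variances and covariance $\mp\vartheta\mathcal K(Z_i,Z_i)$. Treated units have $\lambda_i=1$, zero errors, and $Y_{it}(1)=0$, so their observed distribution is the same in all these models. For small $c_1$, the models belong to $\mathcal P(\tau)$ on $\mathcal E$, and there
\begin{equation}\label{sep}
\pm\mu=\vartheta\Big(1-\int h^{(1)}d\nu\Big)\ge\vartheta/2 .
\end{equation}

\emph{Step 4: the families are close.} Let $P_\pm$ be the law of the control sample when the coefficients are drawn as in Step 1. Condition on the covariates and on the coefficients of types 1 and 2, whose law does not depend on the sign. The outcomes $Y_{i,-1}$ and $Y_{it}$, $i\le n$, are then jointly normal. Their means are $(h^{(1)}+h^{(2)})(Z_i)$ and $\pm\vartheta h^{(2)}(Z_i)$, and their covariance matrix is
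\[
\bm\Sigma_\pm=\begin{pmatrix}\bm I_n+\bm K&\pm\vartheta\bm K^\circ\\\pm\vartheta\bm K^\circ&\bm I_n+\vartheta^2\bm K\end{pmatrix}.
\]
Here $\bm K=(\mathcal K(Z_i,Z_{i'}))_{i,i'}$, and $\bm K^\circ$ is $\bm K$ with its diagonal set to zero. The matrix $\bm\Sigma_\pm$ dominates the error covariance matrix, so $\bm\Sigma_\pm\succeq\frac12\bm I_{2n}$.

Let $\bm D=\bm\Sigma_+-\bm\Sigma_-$, and let $y$ be the difference of the mean vectors. The sum of the two Kullback--Leibler divergences between the conditional laws is
\[
\tfrac12\mathrm{tr}(\bm\Sigma_+^{-1}\bm D\bm\Sigma_-^{-1}\bm D)+\tfrac12y'(\bm\Sigma_+^{-1}+\bm\Sigma_-^{-1})y
\le16\vartheta^2\sum_{i\ne i'}\mathcal K(Z_i,Z_{i'})^2+8\vartheta^2\sum_ih^{(2)}(Z_i)^2 .
\]
By \eqref{three}, its expectation is at most $Cc_1^2$. For small $c_1$, the inequalities of Pinsker and Jensen bound the total variation distance between $P_+$ and $P_-$ by $0.1$. Hence $P_+(\hat\mu\le0)+P_-(\hat\mu>0)\ge0.9$. Since $\mathcal E$ has probability at least $0.95$, \eqref{sep} shows that $|\hat\mu-\mu|\ge\vartheta/2$ with probability at least $0.4$ in some model of $\mathcal P(\tau)$.

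\emph{Step 5: the term $\psi_n$.} Suppose that $\nu$ is the point mass at $z$ and $L>0$. Fix a realization of $h$ in $\mathcal E$. Modify Step 3 by taking $F_t=0$, independent standard normal errors for the controls, and
\[
g_t=\pm c_2Lw^\alpha\phi_0((\cdot-z)/w),\qquad w=(L^2n)^{-1/(2\alpha+d)},
\]
where $\phi_0$ is smooth and compactly supported with $\phi_0(0)=1$. For small $c_2$, both models lie in $\mathcal P(\tau)$. They have $\mu=\pm c_2\psi_n$, and their divergence is at most $Cc_2^2nL^2w^{2\alpha+d}=Cc_2^2$. The testing argument of Step 4 gives the lower bound $c_2\psi_n$. The larger of the two bounds is at least their average, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
(a) Here constants may also depend on $(\beta,J,\tau_0)$. Put $\tau_{(j,j+J)}=\tau_02^{-j\beta}$ and $\tau_I=0$ for other bands. The condition of Theorem \ref{t4} holds for small $\tau_0$, and
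\[
\rho_j\equiv\rho_{(j,j+J)}(\tau_02^{-j\beta})\asymp2^{-j(\alpha-\beta)}+\frac{2^{j\beta}}{\sqrt n}+\frac{2^{j(2\beta+d/2)}}n .
\]
Let $\beta<\alpha$, put $M\equiv\max\{2\alpha,\alpha+\beta+d/2\}$, and choose $j^*$ with $2^{j^*}\asymp n^{1/M}$. Since $M>d$, the band $(j^*,j^*+J)$ lies in $\mathcal I_n$ for large $n$. At $j^*$, the first term and the sum of the other two are both of order $n^{-\gamma_A}$. Theorem \ref{t3} gives the upper bound.

The first term grows geometrically as $j$ falls below $j^*$, and the other two grow geometrically as $j$ rises above $j^*$. Hence $\sum_j1/\rho_j\le Cn^{\gamma_A}$, and Theorem \ref{t4} gives the lower bound. If $\beta>\alpha$, then $\sum_j1/\rho_j\le C\sum_j2^{-j(\beta-\alpha)}$ is bounded in $n$, so the lower bound does not vanish.

(b) Apply Theorem \ref{t2}, and apply Theorem \ref{t4} with a single nonzero $\tau_I$.

(c) Let $W$ be the space of $v\in\R^r$ such that $v'h_0$ is almost everywhere affine. Suppose first that $W=\{0\}$, as under the rank condition of FI. Since $\Pi_kh_0\to h_0$ in $L^2$, we have $\sigma_{(0,k)}>0$ for some fixed $k$. Then $\rho_n^*=O(n^{-1/2})$ and $\psi_n=0$, and Theorem \ref{t3} applies.

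Otherwise $h_0$ is continuous, so $v'h_0$ is affine everywhere for $v\in W$. Then $\bm F'v\in\mathcal N$, and Assumption \ref{a3} gives $v'\int(h_1-h_0)d\nu=0$. Rotate the loadings so that $W$ is spanned by the last coordinates. Move the contribution of these coordinates of $h_0$ into $g$, which remains affine, and drop them. The identities $m_0=g+\bar{\bm F}'h_0$ and $\int m_1d\nu=\int(g+\bar{\bm F}'h_1)d\nu$ remain true, as do the bounds of Assumption \ref{a4}. The proofs of the bias bounds use nothing else. If a coordinate remains, we are in the first case. If none remains, \eqref{bias} reduces to its first term. This term is $O_p(n^{-1/2})$ because $|\tilde F_t^*|=O_p(1)$ by Lemma \ref{l2}(b).
\end{proof}

\section{Preliminary Lemma}\label{sB}

This appendix contains the probabilistic part of the upper bounds. Expectations refer to the control distribution. We use three consequences of Assumption \ref{a4}.
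\begin{itemize}
\item By rescaling to the unit cube, $|p_Q|\le C$ on $Q$.
\item Given $Z_i\in Q$, the density of $Z_i$ relative to the uniform law on $Q$ lies in $[B^{-2},B^2]$. So do the eigenvalues of $\bm G_Q\equiv E[p_Qp_Q'|Z_i\in Q]$ and of the corresponding matrix for $(p_Q',\omega_Q')'$.
\item By Taylor's theorem, on each cell of level $j$ the function $g_s$ is within $CL2^{-j\alpha}$ of a polynomial of degree at most $\ell$.
\end{itemize}

\begin{lemma}\label{l1}
Let Assumptions \ref{a1}, \ref{a2}, and \ref{a4} hold, and let $n\ge C$.
\begin{enumerate}
\item[(a)] For each admissible level $j$, with probability at least $1-1/n$, every $Q\in\mathcal Q_j$ has $n_Q\ge n2^{-jd}/(10B)$ and $\hat{\bm G}_Q\succeq\bm I_q/(2B^2)$ in every fold.
\item[(b)] For each $I\in\mathcal I_n$, there is a non-random matrix $\bm\Gamma_I$ with $C^{-1}\bm H_I\preceq\bm\Gamma_I'\bm\Gamma_I\preceq C\bm H_I$ such that, with $\bm S\equiv\bm\Gamma_I\bar{\bm F}$,
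\[
\hat{\bm M}_I=\bm S'\bm S+\bm S'\bm U+\bm U'\bm S+\bm V .
\]
Here $\zeta_I\equiv1+\|\bm U\|/a_I+\|\bm V\|/\delta_I$ satisfies $P(\zeta_I>y)\le C/y^2+1/n$ for all $y>0$.
\item[(c)] $\int\hat m\,d\nu=\int g\,d\nu+\bar{\bm F}'\hat\eta+\hat e$, where $|\hat\eta|=O_p(1)$ and $|\hat e|=O_p(\min_{I\in\mathcal I_n}a_I+\psi_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l1} (a)]
The count $n_Q$ is binomial with mean at least $n2^{-jd}/(5B)\ge\log^2n/(5B)$. By Chernoff's bound, it falls below half its mean with probability at most $\exp(-\log^2n/C)$. Given cell memberships and a count above that value, each entry of $\hat{\bm G}_Q$ is an average of bounded i.i.d.\ variables. Hoeffding's inequality bounds the probability that $\|\hat{\bm G}_Q-\bm G_Q\|>1/(2B^2)$ by $C\exp(-\log^2n/C)$. A union bound over at most $4n$ pairs of a cell and a fold finishes the proof.
\end{proof}

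\begin{proof}[Proof of Lemma \ref{l1} (b)]
Condition on the level-$j$ cell of every unit, and suppose that the counts satisfy the bound in part (a). Units are then independent, and identically distributed within cells.

We first compute the mean and variance of \eqref{Om}. For $q+1$ units in $Q$ and a scalar variable $R_i$, let $\det[R]$ be the determinant of the matrix with rows $(p_Q(Z_i)',R_i)$. Fix a vector $w$ and a period $s$, and put $R_i=w'\omega_Q(Z_i)$. By the Cauchy--Binet and Schur complement formulas,
\[
\sum\det[R]\det[Y_s]=\det\sum_{i:Z_i\in Q}\binom{p_Q(Z_i)}{R_i}\binom{p_Q(Z_i)}{Y_{is}}'=n_Q^{q}\det\hat{\bm G}_Q\sum_{i:Z_i\in Q}R_i\hat\xi_{is},
\]
where the first sum runs over subsets of $q+1$ units in the cell and fold. All three expressions vanish if $\hat{\bm G}_Q$ is singular. So the period-$s$ entry of $w'\hat{\bm\Omega}_Q$ is the U-statistic with symmetric kernel $\det[R]\det[Y_s]/(q+1)!$. Expanding both determinants and using independence, its mean is
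\[
\det E\left[\binom{p_Q}{R_i}\binom{p_Q}{Y_{is}}'\,\Big|\,Z_i\in Q\right]=\det\bm G_Q\cdot w'E[\omega_Q(m_{0s}-\Pi_jm_{0s})|Z_i\in Q].
\]

The determinant $\det[Y_s]$ does not change if we subtract the Taylor polynomial of $g_s$ from $Y_{is}$. Expanding along the last column therefore shows that its second moment given the covariates is at most $C$. The same expansion gives $E\det[R]^2\le C|w|^2$. The variance of a U-statistic of order $q+1$ is at most $(q+1)/n_Q$ times that of its kernel \citep{Hoe}. Here it is at most $C|w|^2/n_Q$.

For a function $f$, let $Tf$ stack the vectors $2^{-jd/2}\det\bm G_Q\cdot E[\omega_Q(f-\Pi_jf)|Z_i\in Q]$. On each cell, $f-\Pi_jf$ is orthogonal to $p_Q$, and its projection on the span of $(p_Q,\omega_Q)$ is $\Pi_kf-\Pi_jf$. The eigenvalue bounds and $P(Z_i\in Q)\asymp2^{-jd}$ give
\[
|Tf|^2\asymp E[(\Pi_kf-\Pi_jf)^2]\le E[(f-\Pi_jf)^2].
\]
Let the columns of $\bm\Gamma_I$ and $\bm R$ be $T$ applied to the components of $h_0$ and $g$, respectively. Since $T$ is linear, $\bm\Gamma_I'\bm\Gamma_I$ is comparable to $\bm H_I$ as claimed, and $\|\bm R\|\le CL2^{-j\alpha}$. We have shown that, for $f=1,2$,
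\[
\bm X_f=\bm S+\bm R+\bm E_f,
\]
where $\bm E_1$ and $\bm E_2$ are independent, have mean zero, and have at most $q2^{kd}$ rows. Summing variances over cells gives, for every fixed stacked vector $w=(w_Q)_Q$,
\begin{equation}\label{var}
E|\bm E_f'w|^2\le C\sum_Q2^{-jd}|w_Q|^2/n_Q\le C|w|^2/n .
\end{equation}

Let $\bm U$ be the projection of $\bm R+(\bm E_1+\bm E_2)/2$ on the column space of $\bm\Gamma_I$. Let $\bm V$ be the symmetric part of $(\bm R+\bm E_1)'(\bm R+\bm E_2)$. The stated expansion then holds. The column space has dimension at most $r\le T_0$, so \eqref{var} gives $E\|\bm U\|^2\le Ca_I^2$. It also gives $E\|\bm R'\bm E_f\|^2\le Ca_I^2/n\le Ca_I^4$. Applying \eqref{var} to $\bm E_2$ given $\bm E_1$, and then to each row of $\bm E_1$, yields $E\|\bm E_1'\bm E_2\|^2\le C2^{kd}/n^2$. Hence $E\|\bm V\|^2\le C\delta_I^2$. Markov's inequality and part (a) complete the proof.
\end{proof}

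\begin{proof}[Proof of Lemma \ref{l1} (c)]
The level $l$ is admissible for large $n$, since $L\le1$. Condition on the covariates, and work on the event of part (a) for this level. For $z\in Q$,
\[
\hat m(z)=\sum_iw_i(z)\bm Y_i,\qquad w_i(z)=n_Q^{-1}p_Q(z)'\hat{\bm G}_Q^{-1}p_Q(Z_i)1\{Z_i\in Q\}.
\]
These weights are bounded by $C/n_Q$ and reproduce polynomials of degree at most $\ell$. Put $\bar w_i\equiv\int w_i\,d\nu$ and $\hat\eta\equiv\sum_i\bar w_ih_0(Z_i)$. Then $|\hat\eta|\le C$, and
\[
\hat e=\Big\{\sum_i\bar w_ig(Z_i)-\int g\,d\nu\Big\}+\sum_i\bar w_i\{\bm Y_i-m_0(Z_i)\}.
\]
The first term has norm at most $CL2^{-l\alpha}$. The second has second moment at most
\[
C\sum_Q\nu(Q)^2/n_Q\le Cn^{-1}2^{ld}\sum_Q\nu(Q)^2 .
\]
This is at most $C/n$ in case (A) and $C2^{ld}/n$ in case (P). The choice of $l$ gives the result in each case.
\end{proof}

\section{Auxiliary Lemma}\label{sC}

The last lemma is deterministic. It controls the ridge solution without any knowledge of the rank.

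\begin{lemma}\label{l2}
Let $\bm F\bm F'=\bm I_r$, $|\theta|\le B$, and $\bm S=\bm\Gamma(\bm F,\bm F\theta)$. Let
\[
\hat{\bm M}=\bm S'\bm S+\bm S'\bm U+\bm U'\bm S+\bm V
\]
be symmetric, with $\|\bm U\|\le\zeta a$, $\|\bm V\|\le\zeta\delta$, $0<a^2\le\delta$, and $\zeta\ge1$. Define its blocks $\hat{\bm A}$ and $\hat b$ as in Section \ref{s4}. Let $\bm A\equiv\bm F'\bm\Gamma'\bm\Gamma\bm F$, let $\sigma^2$ be the smallest eigenvalue of $\bm\Gamma'\bm\Gamma$, and put $\rho\equiv a/\sigma+\delta/\sigma^2$.
\begin{enumerate}
\item[(a)] $\frac12\bm A-3\zeta^2\delta\bm I\preceq\hat{\bm A}\preceq\frac32\bm A+3\zeta^2\delta\bm I$.
\item[(b)] The vector $v\equiv([\hat{\bm A}]_++\delta\bm I)^{-1}\hat b-\theta$ satisfies $|v|\le C\zeta^2$ and $|\bm Fv|\le C\zeta^4\min\{1,\rho\}$.
\item[(c)] If $\sigma^2\ge12\zeta^2\delta$, the projection $\hat{\bm P}$ on $r$ leading eigenvectors of $\hat{\bm A}$ satisfies $\|\hat{\bm P}-\bm F'\bm F\|\le4\zeta\rho$.
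\end{enumerate}
\end{lemma}

\noindent Let $\bm S_1=\bm\Gamma\bm F$ and $\bm U_1$ be the first $T_0$ columns of $\bm S$ and $\bm U$, and let $\bm V_1$ be the upper left block of $\bm V$. Then $\bm A=\bm S_1'\bm S_1$ and
\begin{equation}\label{Ahat}
\hat{\bm A}=\bm A+\bm S_1'\bm U_1+\bm U_1'\bm S_1+\bm V_1 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{l2} (a)]
For every $w$,
\[
|w'(\hat{\bm A}-\bm A)w|\le2\zeta a|\bm S_1w||w|+\zeta\delta|w|^2\le\tfrac12|\bm S_1w|^2+3\zeta^2\delta|w|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2} (b)]
Put $\bm D\equiv[\hat{\bm A}]_++\delta\bm I$. By part (a), $\|\bm D-\hat{\bm A}\|\le4\zeta^2\delta$. Since $\bm S\bar\theta=0$, the vector $\hat b-\hat{\bm A}\theta$ consists of the first $T_0$ entries of $\hat{\bm M}\bar\theta=\bm S'\bm U\bar\theta+\bm V\bar\theta$. Therefore
\begin{equation}\label{normal}
\bm Dv=\bm S_1'\bm U\bar\theta+y_0,\qquad|y_0|\le C\zeta^2\delta .
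\end{equation}
Let $\Delta^2\equiv v'\bm Dv$. Then $\delta|v|^2\le\Delta^2$, and part (a) gives
\[
|\bm S_1v|^2\le2v'\hat{\bm A}v+6\zeta^2\delta|v|^2\le6\zeta^2\Delta^2 .
\]
Multiplying \eqref{normal} by $v'$ yields
\[
\Delta^2\le C\zeta a|\bm S_1v|+C\zeta^2\delta|v|\le C\zeta^2\sqrt\delta\,\Delta .
\]
Hence $|\bm Fv|\le|v|\le C\zeta^2$ and $|\bm S_1v|\le C\zeta^3\sqrt\delta$.

Next, \eqref{Ahat} and \eqref{normal} give $\bm Av=\bm S_1'y_1+y_2$, where
\[
y_1=\bm U\bar\theta-\bm U_1v,\qquad y_2=y_0-\bm U_1'\bm S_1v-(\bm V_1+\bm D-\hat{\bm A})v .
\]
The bounds just proved imply $|y_1|\le C\zeta^3a$ and $|y_2|\le C\zeta^4\delta$. If $\sigma>0$, multiplying by $(\bm\Gamma'\bm\Gamma)^{-1}\bm F$ gives
\[
\bm Fv=(\bm\Gamma'\bm\Gamma)^{-1}\bm\Gamma'y_1+(\bm\Gamma'\bm\Gamma)^{-1}\bm Fy_2 .
\]
Thus $|\bm Fv|\le|y_1|/\sigma+|y_2|/\sigma^2\le C\zeta^4\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2} (c)]
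By part (a), the $r$th largest eigenvalue of $\hat{\bm A}$ is at least $\sigma^2/4$. Let $\bm J\equiv(\hat{\bm P}\hat{\bm A})^+$. Then $\bm J\hat{\bm A}=\hat{\bm P}$, $\bm J\hat{\bm A}\bm J=\bm J$, and $\|\bm J\|\le4/\sigma^2$. Part (a) also gives $\bm J\bm A\bm J\preceq2\bm J+6\zeta^2\delta\bm J^2$, so $\|\bm J\bm S_1'\|\le4/\sigma$. For a unit vector $w$ with $\bm Fw=0$, \eqref{Ahat} implies
\[
|\hat{\bm P}w|=|\bm J\bm S_1'\bm U_1w+\bm J\bm V_1w|\le4\zeta\rho .
\]
The matrices $\hat{\bm P}$ and $\bm F'\bm F$ are orthogonal projections of equal rank. Hence
\[
\|\hat{\bm P}-\bm F'\bm F\|=\|\hat{\bm P}(\bm I-\bm F'\bm F)\|\le4\zeta\rho .\qedhere
\]
\end{proof}

\end{document}
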